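# Network-Wide Priority in Uplink IoT Networks: When Channels Must Be Dedicated

Claude

*Autonomous unpublished manuscript*

**Abstract**—A priority class is protected if it is served whenever it and the classes above it offer a small enough load, however much the lower classes offer. This paper studies how much load can be protected in a multi-cell uplink with nearest base station association, full channel inversion and Rayleigh fading. Cells exchange no messages, arrival rates may differ between devices, and mean backlogs must stay below a bound $B$ at all times. Let $\gamma_i$ be the load up to which class $i$ is protected. Every protocol that protects all devices, in all deployments or in a Poisson deployment, has a fixed budget for $\sum_i\gamma_i$. Dedicated channels attain this budget up to an explicit factor. For path-loss exponent 4, the factor is 1.02 at an SINR threshold of $-20$ dB and 1.16 at $-10$ dB.

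For $B$ at least a fixed polynomial in the numbers of classes and channels, we then determine up to constants when sharing does better. Only the $J$ largest $\gamma_i$ count against the budget. If link lengths vary by at most a factor $\Delta$, then $J$ is of order $1+\log\Delta/\log B$. In a Poisson network where a fraction $\varepsilon$ of the devices may go unprotected, $J$ is of order $1+\sqrt{\log(1/\varepsilon)/\log B}$. The matching protocols are grant-free, and their only feedback is acknowledgements.

**Index Terms**—Internet of Things, priority queues, channel allocation, grant-free access, stochastic geometry, converse bounds.

## I. Introduction

An Internet of Things (IoT) uplink carries alarms, control messages and routine reports over the same spectrum. A device can order its own packets by priority. It has no such control over other devices, whose routine reports may interfere with its alarms.

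### A. Background and Motivation

Emara, ElSawy and Bauch [1] model prioritized traffic in a Poisson uplink as interacting vacation queues. They compare dedicated allocation, where each class has its own channels, with shared allocation, where all classes use all channels. Their approximate analysis and their simulations favor sharing.

Each strategy gives something up. Dedication isolates a class from those below it, but the channels of an idle class go unused. Sharing uses every channel, but lower classes can degrade higher ones. The comparison therefore raises a general question: can any uncoordinated protocol isolate the classes and still pool the channels?

### B. Related Work

Stability of ALOHA with several user classes is analyzed in [2], [3]. Particular priority mechanisms are evaluated in [4], [5], and orthogonal and non-orthogonal slicing at one base station (BS) are compared in [6]. We know of no earlier bound on the cost of priority that covers all uncoordinated multi-cell protocols.

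The closest general results concern a single class. Fanghänel, Kesselheim and Vöcking [7] show that a linear interference measure governs scheduling under channel inversion. Kesselheim [8] obtains constant-competitive dynamic protocols for this power assignment. Our load measure and Lemma 3 adapt the approach of [7] to fading.

We also use other known ideas. Configurations with geometrically separated scales appear in [9]. Busy tones were introduced in [10] and applied to priority in [11]. Signaling through deliberate collisions is used in [12].

### C. Contributions

We consider fixed channel-inversion powers, no messages between cells, and a mean backlog bound $B$ that holds at all times. Arrival rates may depend on the device unless stated otherwise.

- We bound the sum of the protected loads for every protocol that protects all devices, even one that schedules each cell centrally. Dedicated allocation nearly meets the bound at low thresholds (Theorem 1). If cells do not know the deployment around them, the bound holds even when all devices have the same rates, as in [1].
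- We construct a shared protocol that enforces priority across cells using only acknowledgements. Where the local geometry is regular enough, its protected load does not decrease with the number of classes or devices (Proposition 1).
- For polynomially large $B$, we determine the whole region of protected loads up to constant factors, for bounded link-length spread (Theorem 2) and for Poisson networks with outage (Theorem 3).

### D. Notation and Organization

The sum of the $J$ largest entries of $\boldsymbol\gamma$ is written $\|\boldsymbol\gamma\|_J$. The symbols $c$ and $K$ denote positive constants that may change between lines. They depend only on the parameters $\theta,\eta,s$ below. In statements about Poisson deployments they may also depend on $C$ and $\mu/\lambda$.

Section II gives the model. Section III treats individual queues, and Section IV treats the network. Section V evaluates the constants, and Section VI concludes. The longer proofs are in the appendices.

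## II. System Model

### A. Spatial and Physical Layer Parameters

A *deployment* consists of disjoint, locally finite sets of BSs and devices in $\mathbb R^2$. In a *Poisson deployment* these are independent Poisson processes of intensities $\lambda$ and $\mu$. Device $x$ is served by its nearest BS $b(x)$, at distance $R_x$. The *spread* is $\sup_xR_x/\inf_xR_x$.

The path-loss exponent is $\eta>2$. Every transmission uses full channel inversion with target power $\rho$. Thus device $y$ is received at $b(x)$ with mean power $\rho g_{xy}$, where
$$g_{xy}=\big(R_y/|y-b(x)|\big)^\eta\le1,\qquad g_{xx}=1.$$
There are $C$ channels. Fading gains are unit exponentials, independent over slots and device–BS pairs. A BS decodes a transmission from one of its own devices if the signal to interference and noise ratio (SINR) exceeds $\theta$.

With noise power $\sigma^2$, put $s=e^{-\theta\sigma^2/\rho}$. If $A$ is the set of transmitters on a channel, then $x\in A$ succeeds with probability
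$$s\prod_{y\in A\setminus x}\frac1{1+\theta g_{xy}}\ \le\ s\,(1+\theta)^{1-\sum_{y\in A}g_{xy}}.\tag{1}$$
The inequality uses $1+\theta g\ge(1+\theta)^g$ for $g\in[0,1]$.

Put $w_{xy}=\theta g_{xy}/C$. Suppose each $y\ne x$ independently transmits with probability $u_y$ on a uniform channel. Then $x$ succeeds with probability $p_x=s\prod_{y\ne x}\big(1-\frac{u_y}{C}\frac{\theta g_{xy}}{1+\theta g_{xy}}\big)$. Since $(1-a)^t\le1-ta\le e^{-ta}$ for $a,t\in[0,1]$,
$$se^{-\ell}\le p_x\le se^{-\ell/(1+\theta)},\qquad \ell=\sum_{y\ne x}w_{xy}u_y.\tag{2}$$

### B. MAC Layer Parameters

There are $N$ classes, and class 1 has the highest priority. In each slot, a class-$i$ packet arrives at $x$ with probability $\alpha_{x,i}$, independently of everything else. The backlogs $Q_{x,i}(t)$ start at zero, and packets leave only when decoded. In each slot a device is silent or sends one packet, possibly a dummy, on one channel.

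All devices know the system parameters, the slot index and a common random sequence. They may also randomize privately. We distinguish two kinds of protocol.

- A protocol is *cell-local* if a device may additionally use the entire deployment, together with the rates, past arrivals and past decoding outcomes in its own cell. This includes grant-based scheduling within each cell.
- A protocol is *ACK-only* if a device additionally uses only its own rates, queues and acknowledgements (ACKs).

Our converses concern cell-local protocols, and our constructions are ACK-only.

### C. Performance Metric

Let $\alpha_{x,\le i}=\sum_{j\le i}\alpha_{x,j}$. The load of classes $1,\dots,i$ is
$$L_i=\sup_{x:\,\alpha_{x,\le i}>0}\ \max\Big\{\alpha_{x,\le i},\ \sum_yw_{xy}\alpha_{y,\le i}\Big\}.\tag{3}$$
The first term accounts for the single radio of a device. The second is proportional to the power per channel that this traffic would produce at $b(x)$.

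**Definition 1.** Let $\boldsymbol\gamma\in(0,1]^N$ and $B\ge1$. A protocol *$(\boldsymbol\gamma,B)$-protects* device $x$ if, for every $i$ and every assignment of rates with $L_i\le\gamma_i$,
$$\sup_t\mathbb E\,Q_{x,i}(t)\le B.$$

The rates of classes $i+1,\dots,N$ are unrestricted in this condition. We call $\gamma_i$ the *level* of class $i$. The uniform bound $B$ limits how long a cell may spend listening for weak signals. Our converses do not cover a requirement of stability alone.

## III. Microscopic Queueing Analysis

In our constructions a device sends a dummy whenever the selected queue is empty. The service offered to a queue is then independent of all arrivals.

**Lemma 1.** *Divide time into frames of $F$ slots. Suppose $x$ makes at least $S_m$ successful class-$i$ transmissions in frame $m$, dummies included. Suppose the $S_m$ are i.i.d. and independent of the arrivals, with $\mathbb ES_m\ge(1+\delta)\alpha_{x,i}F$ for some $\delta>0$. Then $\sup_t\mathbb EQ_{x,i}(t)\le(3+1/\delta)F$.*

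*Proof.* Assume $\alpha_{x,i}>0$. Let $Q_m$ be the backlog at the start of frame $m$, and let $A_m$ count the arrivals in that frame. Then $V_m=(Q_m-S_m)^+$ satisfies $V_1=0$ and $V_{m+1}\le(V_m+A_m-S_{m+1})^+$.

By Kingman's inequality [13], a reflected random walk started at zero, with i.i.d. steps $X$ of negative mean, has mean at most $\mathbb EX^2/(2|\mathbb EX|)$. Since $(A-S)^2\le F(A+S)$,
$$\mathbb EV_m\le\frac{F(\mathbb EA+\mathbb ES)}{2(\mathbb ES-\mathbb EA)}\le F\Big(\frac12+\frac1\delta\Big).$$
The backlog during frame $m+1$ is at most $V_m+2F$. ∎

The next lemma shows that a queue cannot yield to traffic that it barely hears.

**Lemma 2.** *Let $\mathcal Y$ consist of all devices of some cells, and suppose*
$$\theta\sum_{x\notin\mathcal Y}\sum_{y\in\mathcal Y}g_{xy}\le\xi,\qquad 0<\xi\le1.$$
*Run a cell-local protocol under two rate assignments that agree outside $\mathcal Y$. Suppose $x\notin\mathcal Y$ has $\sup_t\mathbb EQ_{x,i}(t)\le B$ in the first run. Then, in the second run, its mean throughput over the first $T=\lceil\sqrt{B/\xi}\rceil$ slots is at least $\alpha_{x,i}-3\sqrt{B\xi}$.*

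*If no cell uses the deployment outside itself, the first run may instead take place with the cells of $\mathcal Y$ deleted.*

*Proof.* Couple the runs using the same fading, the same random numbers, and the same arrivals outside $\mathcal Y$. Devices outside $\mathcal Y$ act identically until one of their decoding outcomes differs.

Before that time, the outcome of $z\notin\mathcal Y$ can differ only if its own fading gain falls between two thresholds. These are independent of that gain, and their mean distance is at most $\theta\sum_{y\in\mathcal Y}g_{zy}$. The gain has density at most one. Hence a difference occurs within $T$ slots with probability at most $T\xi$.

In the first run, $x$ delivers at least $\alpha_{x,i}T-B$ packets on average. In the second it therefore delivers at least $\alpha_{x,i}T-B-T^2\xi$. Divide by $T$. ∎

## IV. Macroscopic Large Scale Analysis

If $0=U_0\le U_1\le\cdots$ and $t>0$, comparison with an integral gives
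$$\sum_l(U_l-U_{l-1})e^{-tU_l}\le1/t.\tag{4}$$

**Lemma 3.** *Let $u_y\ge0$ and $\ell(y)=\sum_zw_{yz}u_z$. For every device $x$ and every $t>0$,*
$$\sum_yw_{xy}u_ye^{-t\ell(y)}\le3^\eta/t.$$

*Proof.* Write $b=b(x)$, and suppose $|z-b|\ge|y-b|$. Since $R_y\le|y-b|$,
$$|z-b(y)|\le|z-b|+|b-y|+R_y\le3|z-b|.$$
Thus $w_{yz}\ge3^{-\eta}w_{xz}$. Order any finite set of devices by decreasing distance from $b$, and let $U_l$ be the partial sums of $w_{xy}u_y$. The $l$-th device has $\ell(y)\ge3^{-\eta}U_l$, so (4) applies. ∎

Define $\chi(\theta)=\theta(1+\theta)/\ln(1+\theta)$, which tends to 1 as $\theta\to0$.

**Remark 1.** The load (3) measures centralized capacity up to a constant. Apply Lemma 3 with $u_y=C\mathbf 1\{y\in A\}$ on each channel, and use (1). It follows that no scheduler can carry classes $1,\dots,i$ if $L_i>\max\{1,3^\eta\chi(\theta)s\}$.

Conversely, fix $\gamma<s/e$, and let a coordinator announce the largest $i$ with $L_i\le\gamma$. Each device sends class $j\le i$ with probability $\alpha_{x,j}/\gamma$. By (2) and Lemma 1, this protects all $N$ classes at the same level $\gamma$.

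### A. Dedicated Allocation

Let $\Gamma=\sum_i\gamma_i$. In the *dedicated strategy*, the common random sequence assigns each slot to class $i$ with probability $\gamma_i/\Gamma$. In that slot, $x$ sends class $i$ with probability $\min\{1,\alpha_{x,i}/\gamma_i\}$ on a uniform channel. Fixed pools of $C\gamma_i/\Gamma$ channels, with the same overall access probabilities, give the same bound when these numbers are integers. Unlike in [1], a backlogged device does not transmit in every slot.

Define
$$\bar g_\eta=\frac1{2\pi}\int_0^{2\pi}(5-4\cos\varphi)^{-\eta/2}d\varphi,\qquad v(\bar g)=\sup_{0<m\le1}\frac{m\,e^{1-m}}{1-e^{-m/\bar g}}.$$
The function $v$ is continuous and increasing, and $v\le e$ on $(0,1]$.

**Theorem 1.**

*(a) If $\Gamma<s/e$, the dedicated strategy $(\boldsymbol\gamma,B)$-protects every device of every deployment, with $B=3+e\Gamma/(s-e\Gamma)$.*

*(b) Let $B<\infty$. Suppose a cell-local protocol $(\boldsymbol\gamma,B)$-protects every device of every finite deployment, or almost surely every device of a Poisson deployment. Then*
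$$\sum_{i=1}^N\gamma_i\le\chi(\theta)\,v(\bar g_\eta)\,\frac se.\tag{5}$$

*(c) Suppose that no cell uses the deployment outside itself. Then (5) holds even if protection in every finite deployment is required only for rates $\alpha_{x,i}=\alpha_i$ common to all devices.*

*Proof.* For (a), suppose $L_i\le\gamma_i$ and $\alpha_{x,i}>0$. In a class-$i$ slot, (2) holds with $\ell\le1$. The queue therefore receives service at rate at least
$$\frac{\gamma_i}\Gamma\cdot\frac{\alpha_{x,i}}{\gamma_i}\cdot\frac se.$$
Apply Lemma 1 with $F=1$. For (b) and (c), see Appendix A. ∎

By Remark 1, coordination lets every class have a level near $s/e$. Without coordination, the classes must divide roughly that amount among themselves.

### B. Shared Allocation

The proof of (5) uses cells at $N$ widely separated scales. We now give a protocol that pools the channels wherever fewer scales are present.

Its parameters are a common level $\gamma\le s/12$ and a resolution $\Lambda\ge2$. With a sufficiently large constant $K_0$, put
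$$\omega=\frac{\theta(3\Lambda^2)^{-\eta}}{(1+\theta)C},\qquad \zeta=\frac{\omega}{K_0N^2},\qquad n=\lceil\zeta^{-5}\rceil,\qquad F=6Nn.\tag{6}$$
Let $\beta_{y,j}=\min\{1,\alpha_{y,\le j}/\gamma\}$ and $\beta_{y,0}=0$. All random choices below are independent, and every transmission uses a uniform channel.

**Algorithm 1: one frame of $F$ slots.**

1. Each device draws a label $Z_y\in\{1,\dots,N,\infty\}$ with $\mathbb P\{Z_y\le j\}=\beta_{y,j}$.
2. For $j=1,\dots,N$, round $j$ has two blocks of dummy transmissions.
   - *Test block, $n$ slots.* Every device $y$ transmits in each slot with probability $\beta_{y,j}$. A device with $Z_y\le j$ also marks each slot with probability $\zeta$, and it transmits in all marked slots. It is *alarmed* in this round if fewer than $e^{-3}s\zeta n$ marked slots are acknowledged.
   - *Tone block, $n$ slots.* Alarmed devices transmit in every slot. An unalarmed device with $Z_y=j$ transmits in each slot with probability $\zeta$. It is *cleared* if it receives at least $(1-\omega/2)s\zeta n$ ACKs. All other devices are silent.
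3. *Shared data, $2Nn$ slots.* Each cleared device sends class $Z_y$ with probability $12\gamma/s$ per slot.
4. *Reserved data, $2Nn$ slots.* These are available to the dedicated strategy.

The test block measures the load of classes $1,\dots,j$ at a device's own BS. The tone block reports an overload to other cells, including much larger ones.

To state the guarantee, fix $x$, write $b=b(x)$, and choose any unit of length. Call a device $y$ *near* if $R_y\ge|y-b|/\Lambda$, and *far* otherwise. A *band* is a region $\Lambda^u\le|y-b|<\Lambda^{u+1}$ with $u\in\mathbb Z$. Let $t_k$ be the largest value of $R_y/|y-b|$ among far devices with $2^k\le|y-b|<2^{k+1}$, or zero if there are none. Define the *depth*
$$H(x)=\#\{\text{bands containing a near device}\}+\sum_{k\in\mathbb Z}t_k^{\eta-2}.\tag{7}$$
Since $x$ is near, $H(x)\ge1$.

**Proposition 1.** *There is a constant $c_0>0$ such that, in every deployment, Algorithm 1 $((\gamma,\dots,\gamma),4F)$-protects each device $x$ with $\gamma H(x)\le c_0$.*

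*Proof.* See Appendix B. ∎

### C. Optimal Allocation

Up to constants, it is optimal to reserve slots for the $J$ classes with the largest levels and to let the others share.

**Theorem 2.** *There are constants $c,K,K_*$ with the following property. Let $B\ge(2NC)^{K_*}$, $\Delta\ge1$, and*
$$J=\min\Big\{N,\ \Big\lceil1+\frac{\log\Delta}{\log B}\Big\rceil\Big\}.$$

*(a) If $\|\boldsymbol\gamma\|_J\le c$, an ACK-only protocol $(\boldsymbol\gamma,B)$-protects every device of every deployment with spread at most $\Delta$.*

*(b) If a cell-local protocol does so, then $\|\boldsymbol\gamma\|_J\le K$.*

In a Poisson deployment, define the *outage* as the upper limit, as $r\to\infty$, of the fraction of unprotected devices within distance $r$ of the origin.

**Theorem 3.** *Consider a Poisson deployment. Let $B\ge(2NC)^{K_*}$, $0<\varepsilon<1$, and*
$$J=\min\Big\{N,\ \Big\lceil1+\sqrt{\frac{\log(1/\varepsilon)}{\log B}}\Big\rceil\Big\}.$$
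*The following hold with constants $c,K$ independent of $N$, $B$ and $\varepsilon$.*

*(a) If $\|\boldsymbol\gamma\|_J\le c$, an ACK-only protocol provides $(\boldsymbol\gamma,B)$-protection with outage at most $\varepsilon$ almost surely.*

*(b) If a cell-local protocol does so, then $\|\boldsymbol\gamma\|_J\le K$.*

*Proof of Theorems 2 and 3.* See Appendix C. ∎

In both settings, the best common level is of order $1/J$. The dedicated strategy guarantees order $1/N$, and coordination gives order 1.

## V. Numerical Results

For $\eta=4$ we have $\bar g_4=5/27$. The supremum defining $v$ is attained at $m\approx0.972$ and equals approximately $1.0049$. For every $\eta>2$ we have $\bar g_\eta<1/3$, so $v(\bar g_\eta)\le v(1/3)\approx1.077$.

The table gives the factor between parts (a) and (b) of Theorem 1 for $\eta=4$, over the range of thresholds studied in [1].

| $\theta$ (dB) | $-20$ | $-15$ | $-10$ | $-5$ | $0$ |
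|---|---|---|---|---|---|
| $\chi(\theta)v(\bar g_4)$ | 1.020 | 1.053 | 1.160 | 1.522 | 2.899 |

For example, take eight classes at $-10$ dB. A cell-local protocol that protects every device has a common level of at most $0.145\,s/e$. The dedicated strategy approaches $0.125\,s/e$, while a coordinator approaches $s/e$.

The constants in Theorems 2 and 3 are large and have not been optimized. Algorithm 1 establishes the scaling, but its frames are too long for practical use.

## VI. Conclusion

Under channel inversion and a uniform backlog bound, uncoordinated cells that protect every device must divide a fixed load budget among the priority classes. At low SINR thresholds, dedicated allocation uses almost all of this budget. The cause is that a large cell cannot hear urgent traffic in a much smaller neighbor.

When the spread is bounded or some outage is allowed, and the backlog bound is polynomially large, only $J$ classes need reservations. In a Poisson network, $J$ grows only as the square root of $\log(1/\varepsilon)$. Pooling is therefore possible for most devices, which is consistent with the preference for sharing in [1].

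## Appendix A: Proof of Theorem 1(b) and (c)

**Step 1: Towers.** Let $G^{(M)}$ be the $M\times M$ matrix with entries
$$G^{(M)}_{ll'}=\big(5-4\cos(2\pi(l-l')/M)\big)^{-\eta/2}.$$
Its mean entry $\bar g(M)$ lies in $[3^{-\eta},1]$ and tends to $\bar g_\eta$ as $M\to\infty$.

Each entry equals $(1+2d^2)^{-\eta/2}$, where $d$ is the distance between the corresponding $M$-th roots of unity. This is a mixture of Gaussian kernels, so the matrix is positive semidefinite. Its row sums are constant. Hence
$$\mathbf z^{\mathsf T}G^{(M)}\mathbf z\ge\bar g(M)\Big(\sum_lz_l\Big)^2.\tag{8}$$

Fix $\delta\in(0,1/2]$ and $\xi\in(0,1]$. A *tower* consists of disjoint sets of devices $\mathcal Y_1,\dots,\mathcal Y_J$, called layers, of sizes $M_k\ge3^\eta C/\theta$, with three properties.

- **(T1)** Within layer $k$, the gains lie entrywise between $(1-\delta)G^{(M_k)}$ and $(1+\delta)G^{(M_k)}$.
- **(T2)** If $x\in\mathcal Y_k$, $y\in\mathcal Y_l$ and $l<k$, then $g_{xy}\ge1-\delta$.
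- **(T3)** For each $k\ge1$, the set $\bigcup_{l>k}\mathcal Y_l$ satisfies the hypothesis on $\mathcal Y$ in Lemma 2.

Write $\bar g_k=\bar g(M_k)$ and $v_*=\max_kv(\bar g_k)$.

**Step 2: The throughput of a tower.** Let $D_k$ be the expected number of successes of layer $k$ in a slot. We claim that, for any choice of transmitters,
$$\frac\theta C\sum_k\bar g_kD_k\le\frac{\chi(\theta)v_*}{1-\delta}\cdot\frac se.\tag{9}$$

Fix a channel, and let $A_k$ be its transmitters in layer $k$. Put $\kappa=(1-\delta)\ln(1+\theta)$. For $x\in A_k$, define
$$I_x=\kappa\sum_{y\in A_k}G^{(M_k)}_{xy},\qquad z_x=e^{-I_x}.$$
By (1), (T1) and (T2), $x$ succeeds with probability at most
$$s(1+\theta)\,z_x\exp\Big(-\kappa\sum_{l<k}|A_l|\Big).\tag{10}$$

For nonempty $A_k$, put $Z=\sum_{x\in A_k}z_x$, $T_k=\kappa\bar g_kZ$ and $m=\kappa\bar g_k|A_k|$. Symmetry and (8) give
$$\sum_{x\in A_k}z_x^2I_x=\kappa\sum_{x,y\in A_k}G^{(M_k)}_{xy}\frac{z_x^2+z_y^2}2\ge\kappa\bar g_kZ^2.$$
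Let $f(u)=(\ln u)/u$ on $[1,e]$, and $f(u)=1/e$ for $u>e$. This is a concave majorant of $(\ln u)/u$ on $[1,\infty)$. By Jensen's inequality,
$$T_k\le\sum_{x\in A_k}\frac{z_x}Zf(1/z_x)\le f(|A_k|/Z)=f(m/T_k).$$
In particular, $T_k\le1/e$.

If $m\le1$, we also have $T_k\le me^{-m}$. This is immediate when $m/T_k\ge e$. Otherwise the last display reads $m\le\ln(m/T_k)$. For every $m$, the definition of $v$ now gives
$$T_k\le\frac{v_*}e\big(1-e^{-m/\bar g_k}\big)=\frac{v_*}e\big(1-e^{-\kappa|A_k|}\big).$$
This also holds for empty $A_k$, with $T_k=0$. Multiplying by $\exp(-\kappa\sum_{l<k}|A_l|)$ and summing over $k$ gives a telescoping sum, which is at most $v_*/e$. Combining this with (10) and summing over the channels proves (9).

**Step 3: Protecting a tower.** Suppose $J\le N$ and all devices of a tower are protected. Let $i_1>\dots>i_J$ be the classes with the $J$ largest levels. Put
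$$a_k=\frac{\gamma_{i_k}C}{(1+2\delta)\theta M_k\bar g_k}\le\frac{\gamma_{i_k}}{1+2\delta}.$$
In experiment $k$, each device of layer $l\le k$ carries class $i_l$ at rate $a_l$. All other rates are zero.

Only layer $k$ then carries classes $1,\dots,i_k$. By (T1), $L_{i_k}\le\gamma_{i_k}$, so the mean backlogs of layer $k$ are at most $B$. By (T3) and Lemma 2, each of its devices has mean throughput at least $a_k-3\sqrt{B\xi}$ over the first $T$ slots of experiment $J$.

This holds for all $k$ in the same experiment and with the same $T$. Averaging (9) over those slots gives
$$\|\boldsymbol\gamma\|_J\le\frac{1+2\delta}{1-\delta}\,\chi(\theta)v_*\frac se+\frac{6\theta}C\sqrt{B\xi}\,\sum_kM_k.\tag{11}$$

**Step 4: Constructing towers.** Take a small $d\in(0,1/10)$, a ratio $\Lambda\ge4/d$, and radii $r_k=\Lambda^{1-k}$. Place the devices of layer $k$ evenly on the circle of radius $r_k$ about the origin. Place a BS on the ray through each device, at radius $(2-d)r_k$.

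A device of layer $k$ is at distance $(1-d)r_k$ from this BS. The other BSs of its layer are farther away, and those of other layers are at distance at least $(1-d/2)r_k$. Each device is therefore served by the BS on its ray.

At $d=0$, the gains within a layer would be exactly $G^{(M_k)}$. The gains in (T2) are at least $((1-d)/(1+d/2))^\eta$. Thus (T1) and (T2) hold with $\delta/2$ in place of $\delta$ if $d$ is small in terms of $\delta$ and $\eta$ alone.

For $x\in\mathcal Y_l$ and $y\in\mathcal Y_{l'}$ with $l<l'$, we have $g_{xy}\le\Lambda^{-\eta(l'-l)}$. Hence (T3) holds with
$$\xi=2\theta\Lambda^{-2}\max_kM_k^2,\tag{12}$$
provided this is at most one. The spread is $\Lambda^{J-1}$.

**Step 5: Towers in a Poisson deployment.** Choose units so that $\lambda=1$, and take all $M_k=M\ge8$. In this step, constants may also depend on $M$ and $\delta$.

Surround each point of layer $k$ in Step 4, device or BS, by a disc of radius $d'r_k$. Require exactly one point of the appropriate process in each disc, and no other points within distance 4 of the origin. For small $d'$, independent of $J$ and $\Lambda$, the discs are disjoint, and the associations, (T1) and (T2) persist.

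Every device outside the disc of radius 4 is closer to some BS of layer 1 than to any BS of an inner layer. The inner layers therefore remain unions of cells. Let $R'_x$ be the distance from such a device to the nearest BS outside the disc. Then
$$\sum_{|x|>4}|b(x)|^{-\eta}\le\sum_{|x|>4}\max\{1,|x|-R'_x\}^{-\eta}.$$
The right side depends only on the outside configuration. It is almost surely finite, because $\eta>2$ and $R'_x\le|x|/2$ for all but finitely many $x$. It is thus at most some $K$ with probability at least $1/2$.

On these two independent events, (T3) holds with $\xi=K\Lambda^{-2}$ for large $\Lambda$. The probability of the first is at least $c\prod_k(c\,r_k^2)^{2M}$. Consequently,
$$\mathbb P\{\text{such a tower at the origin}\}\ge K^{-J}\Lambda^{-2MJ^2}.\tag{13}$$

**Step 6: Conclusion.** For (b), use (11) with $J=N$ and $M_k=M$. The required towers exist as finite deployments, and they have positive probability in a Poisson deployment. Let $\Lambda\to\infty$, then $M\to\infty$, and then $\delta\to0$.

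For (c), give *every* device class $i_k=N+1-k$ at rate $a_k$, for all $k$. Let experiment $k$ be the deployment containing only layers $1,\dots,k$. By (T1) and (T3), every device in it satisfies
$$\sum_yg_{xy}\le(1+\delta)M_k\bar g_k+\sum_{l<k}M_l.$$
Choose all ratios $M_{k+1}/M_k$ large. Then $\sum_{l<k}M_l$ is negligible relative to $M_k\bar g_k$, and $\sum_{l>k}a_l$ is negligible relative to $a_k$. Hence $L_{i_k}\le\gamma_{i_k}$ in experiment $k$.

The last assertion of Lemma 2 now gives (11) again. Let $\Lambda\to\infty$, then $M_1\to\infty$, and then $\delta\to0$. ∎

## Appendix B: Proof of Proposition 1

Suppose $L_i\le\gamma$ and $\alpha_{x,i}>0$. In Steps 1–4, probabilities are conditional on $Z_x=i$. Put $\ell_j(y)=\sum_zw_{yz}\beta_{z,j}$.

Given the history before a block, each count in that block is binomial with $n$ trials. By Hoeffding's inequality, it deviates from its mean by $s\zeta n\omega/4$ or more in a given direction with probability at most
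$$\exp(-ns^2\zeta^2\omega^2/8)\le\exp(-s^2/(8\zeta))\le\zeta,\tag{14}$$
if $K_0$ is large. Since $\omega<1/144$, this also covers the gaps between $e^{-2}$, $e^{-3}$ and $e^{-4}$ used below.

**Step 1: Device $x$ is usually cleared.** Consider any $y$ with $\beta_{y,i}>0$, possibly $x$ itself. Then $\ell_i(y)\le1$. Given also $Z_y\le i$, the variable
$$Y=\sum_{z\ne y}w_{yz}\mathbf 1\{Z_z\le i\}$$
has mean at most $1+\theta$. If $\zeta Y\le1$, then by (2) a marked slot of $y$ in round $i$ succeeds with probability at least $se^{-2}$. Markov's inequality and (14) show that $y$ is alarmed with conditional probability at most $(2+\theta)\zeta$.

In the tone block of round $i$, the quantity $\ell$ in (2) for device $x$ is at most
$$Y'=\sum_{y\ne x}w_{xy}\big(\mathbf 1\{y\text{ alarmed}\}+\zeta\mathbf 1\{Z_y=i\}\big).$$
Its mean is at most $(3+\theta)\zeta$. If $x$ is unalarmed and $Y'\le\omega/4$, its transmissions succeed with probability at least $s(1-\omega/4)$. By (14), it is then cleared except with probability $\zeta$. For large $K_0$,
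$$\mathbb P\{x\text{ not cleared}\}\le(3+\theta)\zeta+4(3+\theta)\zeta/\omega\le1/4.\tag{15}$$

**Step 2: Overloaded devices are alarmed.** Fix any labels with $Z_y\le j$. By (2) and $w_{yy}\le\theta$, a marked slot of $y$ in round $j$ succeeds with probability at most $s\exp(1-\ell_j(y)/(1+\theta))$. Markov's inequality gives
$$\mathbb P\{y\text{ unalarmed in round }j\mid\text{labels}\}\le e^{4-\ell_j(y)/(1+\theta)}.\tag{16}$$
Call $y$ *$j$-hot* if $\ell_j(y)\ge5(1+\theta)$. For such a device, (14) bounds the same probability by $\zeta$.

For $y\ne x$, let $\pi_{y,j}=\mathbb P\{y\text{ cleared}\mid Z_y=j\}$. Steps 3 and 4 prove that
$$W:=\sum_{y\ne x}\sum_{j=1}^Nw_{xy}(\beta_{y,j}-\beta_{y,j-1})\pi_{y,j}\le KH(x).\tag{17}$$

**Step 3: Near devices.** Let $\mathcal G$ be the near devices of the band $[r,\Lambda r)$. For $y,z\in\mathcal G$, we have $R_z\ge r/\Lambda$ and $|z-b(y)|\le3\Lambda r$. Hence $g_{yz}\ge(3\Lambda^2)^{-\eta}$. An alarmed $z\ne y$ therefore reduces the tone-block success probability of $y$ to at most $s(1-\omega)$. By (14), $y$ is then cleared with probability at most $\zeta$.

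Put $m_j=\sum_{z\in\mathcal G}w_{xz}\beta_{z,j}$. By Lemma 3, devices that are not $j$-hot contribute at most $K$ to $m_j$. Since $w_{xz}\le\theta$, the sum of $\beta_{z,j}$ over the $j$-hot devices of $\mathcal G\setminus\{x,y\}$ is at least $(m_j-K)/\theta-2$.

Their labels are independent, so none has label at most $j$ with probability at most $Ke^{-m_j/\theta}$. Otherwise, choose one with such a label, using only the labels. It is alarmed except with probability $\zeta$. Thus, for $y\in\mathcal G\setminus\{x\}$,
$$\pi_{y,j}\le Ke^{-m_j/\theta}+2\zeta.$$
Combine this with (16), using $\min\{p+q,r\}\le p+\sqrt{qr}$:
$$\pi_{y,j}\le Ke^{-m_j/\theta}+K\sqrt\zeta\,e^{-\ell_j(y)/(2+2\theta)}.$$
By (4), the first term contributes at most $K\sum_j(m_j-m_{j-1})e^{-m_j/\theta}\le K$ to $W$ for each band. By Lemma 3, the second contributes at most $KN\sqrt\zeta\le K$ over all bands together.

**Step 4: Far devices.** Consider the far devices with $2^k\le|y-b|<2^{k+1}$ and $2^l\le R_y<2^{l+1}$. Necessarily $l\le k$. A grid of side $2^l$ divides them into at most $K4^{k-l}$ groups.

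Within a group, $|z-b(y)|\le4\cdot2^l$, so $g_{yz}\ge4^{-\eta}$. Let $U_j=(\theta/C)\sum_z\beta_{z,j}$, summed over the group. Every member has $\ell_j(y)\ge4^{-\eta}U_j$ and $g_{xy}\le2^{(l+1-k)\eta}$. By (16) and (4), the group contributes at most $K2^{(l-k)\eta}$ to $W$.

Only values of $l$ with $2^{l-k}\le2t_k$ occur. Summing over the groups and these values gives at most $Kt_k^{\eta-2}$. This proves (17).

**Step 5: Service.** In a shared data slot, (2), (15) and (17) give
$$\mathbb E\big[\mathbf 1\{x\text{ cleared}\}\,p_x\mid Z_x=i\big]\ge s\Big(\frac34-\frac{12\gamma}sW\Big)\ge\frac s2,$$
provided $\gamma H(x)\le c_0$ with $c_0$ small.

Since $\alpha_{x,\le i}\le\gamma$, we have $\mathbb P\{Z_x=i\}=\alpha_{x,i}/\gamma$. The mean class-$i$ service per frame is therefore at least
$$\frac{\alpha_{x,i}}\gamma\cdot\frac F3\cdot\frac{12\gamma}s\cdot\frac s2=2\alpha_{x,i}F.$$
The service is i.i.d. over frames and independent of the arrivals. Lemma 1 gives the bound $4F$. ∎

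## Appendix C: Proofs of Theorems 2 and 3

**Achievability.** Take $\Lambda=B^{1/K_*}$, so that $\Lambda\ge2NC$. By (6),
$$4F\le KN^{11}C^5\Lambda^{10\eta}\le K\Lambda^{11+10\eta}\le B$$
if $K_*$ is large.

In the reserved slots, run the dedicated strategy for the $J$ classes with the largest levels. If $c\le s/(6e)$, each such class receives mean service at least $2\alpha_{x,i}F$ per frame whenever $L_i\le\gamma_i$. Lemma 1 then protects it at every device. If $J=N$, we are done.

Otherwise, every remaining class has $\gamma_i\le c/J$. Run Algorithm 1 with $\gamma=c/J$. By Proposition 1, it suffices to prove $H(x)\le KJ$ for the required devices and then to choose $c$ small.

*Bounded spread.* Choose units so that $1\le R_y\le\Delta$. Every device is at distance at least 1 from $b$. Near devices lie within distance $\Lambda\Delta$, and $t_k\le\min\{1/\Lambda,\Delta2^{-k}\}$. Since $\Lambda^{2-\eta}\le K/\log\Lambda$,
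$$H(x)\le K\Big(1+\frac{\log\Delta}{\log\Lambda}\Big)\le KJ.$$

*Poisson deployment.* Choose units so that $\lambda=1$, and place the typical device $x$ at the origin. The other devices form a Poisson process independent of $b=b(x)$.

Let $U$ count the bands within distance 1 of $b$ that contain another device. The $u$-th band inward, $u\ge0$, is occupied with probability at most $\pi\mu\Lambda^{-2u}$, independently of the others. Hence, for integers $h\ge1$,
$$\mathbb P\{U\ge h\}\le\sum_{0\le u_1<\dots<u_h}\ \prod_{l=1}^h\pi\mu\Lambda^{-2u_l}\le(2\pi\mu)^h\Lambda^{-h(h-1)}.$$
Each band meets at most $2+\log_2\Lambda$ dyadic annuli, and $t_k\le1/\Lambda$. Distances below 1 therefore contribute at most $1+KU$ to $H(x)$.

Let $D$ be the infimum of those $r\ge1$ such that every point $z$ with $|z-b|\ge r$ has a BS within distance $|z-b|^{1/2}$. Suppose $D>r$ with $r$ large. Then either $|b|>r/2$, or some $z'\in\mathbb Z^2$ with $|z'|\ge r/3$ has no BS within distance $|z'|^{1/2}/2$. A union bound gives $\mathbb P\{D>r\}\le Ke^{-cr}$.

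Near devices lie within distance $\max\{D,\Lambda^2\}$ of $b$, and $t_k\le2^{-k/2}$ whenever $2^k>D$. Consequently,
$$H(x)\le K\Big(1+U+\frac{\log D}{\log\Lambda}\Big).$$
The two tail bounds give a constant $h_0$ such that, uniformly in $\Lambda\ge2$,
$$\mathbb P\{H(x)>Kh\}\le\Lambda^{-h^2/2}\qquad(h\ge h_0).$$
Take $h=h_0+\lceil\sqrt{2\log(1/\varepsilon)/\log\Lambda}\rceil$, which is at most $KJ$. By the spatial ergodic theorem, the fraction of devices with $H(x)>Kh$ is almost surely at most $\varepsilon$.

**Converse.** Use towers with $\delta=1/2$, layer size $M=\max\{8,\lceil3^\eta C/\theta\rceil\}$, and ratio $\Lambda=K_1B^2$ for a large constant $K_1$. We have $M\le KC$ and $NC\le B$. By (12), or Step 5 of Appendix A in the Poisson case, $\xi\le1$ and the last term of (11) is bounded by a constant. Thus protecting every device of a tower with $J'\le N$ layers forces
$$\|\boldsymbol\gamma\|_{J'}\le K_2.\tag{18}$$
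We also use $\|\boldsymbol\gamma\|_J\le\lceil J/J'\rceil\,\|\boldsymbol\gamma\|_{J'}$.

*Bounded spread.* Take $J'=\min\{N,1+\lfloor\log\Delta/\log\Lambda\rfloor\}$. The tower of Step 4 of Appendix A has spread at most $\Delta$, and $J\le KJ'$. This proves Theorem 2(b).

*Poisson deployment.* Suppose (18) fails for some $1\le J'\le N$. Every such tower then contains an unprotected device. Consider the disjoint discs of radius 4 centered on $8\mathbb Z^2$. By (13) and the ergodic theorem, the outage is almost surely at least $B^{-K_3J'^2}$ for a constant $K_3$.

Let $J'$ be the largest integer in $\{0,\dots,N\}$ with $B^{-K_3J'^2}>\varepsilon$. Then $J\le K(J'+1)$. If $J'\ge1$, outage at most $\varepsilon$ forces (18), and so $\|\boldsymbol\gamma\|_J\le K$. If $J'=0$, then $\|\boldsymbol\gamma\|_J\le J\le K$, because every level is at most one. This proves Theorem 3(b). ∎
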